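\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\qee}{\hfill$\lozenge$}

\title{Optimal Randomized Whole-Page Ad Assignment\\ with Arbitrary Contracts and an Ad Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A publisher divides ad impressions online between contracted advertisers and an ad exchange. If each advertiser $a$ pays for its $n_a$ best impressions, a deterministic algorithm of Dvo\v{r}\'ak and Henzinger earns the full exchange revenue of the optimum plus a fraction $1-(\frac{n_a}{n_a+1})^{n_a}$ of the optimum's revenue from each $a$.
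We determine the best such coefficients for \emph{randomized} algorithms and \emph{every} class $\F$ of contracts in the whole-page setting, where each page comes with an arbitrary menu of ad configurations. The adversary is oblivious and computation is unrestricted.
The best coefficient is a constant $c(\F)$ defined by a probabilistic inequality about a single advertiser. One algorithm attains these coefficients for all advertisers at once, with coefficient $1$ for the exchange, and its random choices on different pages are independent. No randomized algorithm does better, even without an exchange.
The same constant is the optimal randomized ratio of classical online welfare maximization, with one impression at a time, for every class of monotone submodular valuations that is closed under sums and admits copies of impressions.
We compute the constant for contracts with rank discounts and for valuations of curvature at most $\kappa$, where it is $1-\kappa/2$.
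\end{abstract}

\section{Introduction}
A publisher of display ads has two kinds of customers. Contracted advertisers pay according to the whole set of impressions they have received by the end of a campaign. An ad exchange pays for each impression on the spot. Contracts differ in how hard they are to serve online, and a single competitive ratio hides these differences. Dvo\v{r}\'ak and Henzinger~\cite{DH} therefore proved a guarantee with one coefficient per customer,
\begin{equation}\label{eq:goal}
 R(\A)\ \ge\ R_\alpha(OPT)+\sum_{a\in A}c_a\cdot R_a(OPT).
\end{equation}
Here $R(\A)$ is the revenue of the algorithm, and $R_\alpha(OPT)$ and $R_a(OPT)$ are what the offline optimum earns from the exchange $\alpha$ and from advertiser $a$. Their advertisers pay for their $n_a$ heaviest impressions, as in the free disposal model of~\cite{FKMMP}, and $c_a=1-(\frac{n_a}{n_a+1})^{n_a}$. They point out that these coefficients are optimal for deterministic algorithms~\cite{KP}, and for randomized algorithms in the limit $n_a\to\infty$~\cite{MSVV}.

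This leaves some basic questions. Does every kind of contract have a coefficient of its own, whoever else is in the market? What is that coefficient if the algorithm may randomize? And does it cost anything to insist on coefficient~$1$ for the exchange? The difficulty is that a randomized algorithm can correlate its decisions over time, as Ranking~\cite{KVV} and online correlated selection~\cite{FHTZ} do. We answer all three questions when pages have arbitrary layout constraints, as in the whole-page model of Devanur et al.~\cite{DHKMY}.

We study the following \emph{Whole-Page Ad Assignment Problem with an Ad Exchange}. A \emph{class} $\F$ is a nonempty family of set functions $f:2^E\to\mathbb{R}_{\ge0}$ on finite ground sets, with $f(\emptyset)=0$, that is closed under restricting and renaming the ground set. There is a finite set $A$ of advertisers, and each $a\in A$ has a known class $\F_a$ and a valuation $f_a\in\F_a$. An unknown finite number of pages arrive in order. Page $t$ reveals
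\begin{itemize}
 \item for each $a$, a possibly empty set $S_{t,a}$ of new impressions, and the restriction of $f_a$ to $S_{1,a}\cup\dots\cup S_{t,a}$;
 \item a finite nonempty \emph{menu} $C_t$ of \emph{configurations}, where $y\in C_t$ gives each $a$ a set $y(a)\subseteq S_{t,a}$ of at most one impression and earns $w(y)\ge0$ from the exchange.
\end{itemize}
The algorithm must choose $y_t\in C_t$ before the next page arrives. A sequence $y=(y_t)$ earns $R_\alpha(y)=\sum_t w(y_t)$ from the exchange and $R_a(y)=f_a(\bigcup_t y_t(a))$ from $a$. Its total revenue is $R(y)$, and $OPT$ is a sequence of maximum revenue. For a randomized algorithm $\A$ we write $R(\A)$ for the expected revenue on an input that is fixed in advance. It is \emph{$c$-competitive} if $R(\A)\ge c\cdot R(OPT)$ on all inputs. We do not bound the numbers of advertisers, slots or configurations, and we do not restrict computation. The multi-slot setting of~\cite{DH} is the special case in which the menu contains all valid assignments of the slots.

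A \emph{lottery algorithm} determines from the first $t$ pages a distribution $\lambda_t$ on $C_t$ and draws $y_t$ from $\lambda_t$ with fresh randomness. It never looks at the outcome of an earlier draw.

To each class we attach a number $c(\F)\in[0,1]$, its \emph{resampling constant}. Informally, a single advertiser is promised a random set of impressions, which is correlated with an input that is revealed gradually. On each page we replace the promised impression by an independent sample from its current conditional distribution. Then $c(\F)$ is the fraction of the expected value that always survives. Our results are as follows.

(1) For arbitrary classes there is a lottery algorithm that satisfies~\eqref{eq:goal} with $c_a=c(\F_a)$.

(2) For every class $\F$, no randomized algorithm is better than $c(\F)$-competitive in the whole-page setting, even if all advertisers have class $\F$ and there is no exchange. So in this setting correlation over time does not improve the ratio, and neither the exchange nor a mix of contracts lowers any coefficient.

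(3) Let $\F$ be a class of monotone submodular functions that is closed under sums and admits copies of impressions. Then $c(\F)$ is also the optimal randomized ratio in the 1-slot setting, i.e., for online welfare maximization with valuations from $\F$.

(4) We give a formula for $c(\F)$, and an explicit algorithm, for contracts that pay a discounted sum of their $n$ best weights. It shows that the coefficients of~\cite{DH} are optimal for randomized whole-page algorithms at every finite capacity, while for other discounts randomization strictly helps. We also show that the optimal randomized ratio for online submodular welfare with a known curvature bound $\kappa$ is $1-\kappa/2$.

Closure under sums cannot be dropped in (3). Unweighted matching has resampling constant $1/2$, while Ranking achieves $1-1/e$. In particular, we do not determine the ratio of 1-slot edge-weighted matching.

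\paragraph{Techniques}
Our main idea is an input on which every algorithm is forced to resample. Each advertiser carries its own random tree of possible futures, and the true future is one path, common to all trees. The configurations of a page are the leaves that are still possible. The leaf chosen by the algorithm is almost certainly ruled out on the next page. Averaged over the advertisers, its choices are then independent samples from the conditional distributions, however it correlated its coins. In the 1-slot setting an algorithm has one more freedom: it can serve an advertiser heavily at some times and lightly at others. We remove the benefit of this by running the construction on many time scales at once. The algorithm in (1) comes from a fixed point argument that is applied on each page.

\paragraph{Further Related Work}
Kesselheim et al.~\cite{KMPS} combine the minimax theorem with \emph{posterior matching}, which follows the conditional expectation of the offline optimum, to obtain guarantees for problems such as fractional matching with concave returns. Resampling is their rule with independent rounding, so the idea that it yields online guarantees is theirs. Our contribution is that its worst case is exactly the optimal ratio for every class, and that a lottery algorithm attains it. The resampling constant is related to the correlation gap~\cite{ADSY} and to decoupling inequalities~\cite{PG}. Its role resembles that of Vondr\'ak's symmetry gap~\cite{V} in offline submodular maximization.

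For divisible impressions, Devanur and Jain~\cite{DJ} characterize the optimal ratio for each concave function of a linear load, and Patton~\cite{P} obtains $1-1/e$ for all concave objectives with diminishing returns. Banerjee et al.~\cite{BDK} prove that water-filling is minimax optimal for equitable objectives. For indivisible impressions in the 1-slot setting, correlated choices beat $1/2$ in edge-weighted matching~\cite{FHTZ,FH}. Kapralov et al.~\cite{KPV} show that polynomial time algorithms cannot beat $1/2$ for coverage valuations unless $NP=RP$. Our bounds need no complexity assumption. Hiding an optimal element among symmetric ones until it is too late also underlies the streaming bound of Feldman et al.~\cite{FNSZ}.

Our fixed point step is in the spirit of defensive forecasting~\cite{VTS} and of relaxations in online learning~\cite{RSS}. The random choice of a time scale is borrowed from selective prediction~\cite{D,QV}. Section~\ref{sec:explicit} follows the differential equation approach of~\cite{DJ} and the treatment of weight levels in~\cite{DHKMY}. The Poisson transform used there also governs offline concave coverage~\cite{BFF}.

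\paragraph{Structure of the paper}
Section~\ref{sec:constant} defines the resampling constant. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:hard} the matching bound, which Section~\ref{sec:oneslot} carries over to the 1-slot setting. Section~\ref{sec:explicit} computes the constant for concrete contracts.

\section{The Resampling Constant of a Class}\label{sec:constant}
A \emph{scenario} for $\F$ is a finite probability space $\Omega$, in which all outcomes have positive probability, together with
\begin{itemize}
 \item partitions $\G_1,\dots,\G_d$ of $\Omega$, each refining the previous one;
 \item random disjoint sets $S_1,\dots,S_d$ and a random $f\in\F$ on their union, such that $S_t$ and the restriction of $f$ to $S_1\cup\dots\cup S_t$ are constant on each cell of $\G_t$;
 \item random sets $O_t\subseteq S_t$ with $|O_t|\le1$, whose union we call $O$.
\end{itemize}
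The partition $\G_t$ describes what is known on page $t$. The sets $O_t$ may depend on the whole outcome. Let $q_t$ be the conditional distribution of $O_t$ given $\G_t$. Given the outcome, draw $T_1,\dots,T_d$ independently from $q_1,\dots,q_d$, and call $T=\bigcup_t T_t$ the \emph{resampled set}. The \emph{resampling constant} $c(\F)$ is the largest $c\in[0,1]$ such that
\begin{equation}\label{eq:res}
 \E f(T)\ \ge\ c\cdot\E f(O)\qquad\text{in every scenario for }\F.
\end{equation}
For additive functions, conditioning on $\G_t$ gives $\E f(T_t)=\E f(O_t)$, so their constant is $1$. This is why the exchange will have coefficient $1$.

\begin{example}\label{ex:half}
Let $f(T)=\min\{1,|T|\}$. Pages with one impression each arrive, and after each page the process stops with probability $\delta$. The remaining pages are then empty, and $O$ consists of the last impression. If there is no stop within $d$ pages, then $O=\emptyset$. Let $\G_t$ reveal the coin tosses before page $t$. Then $T$ contains each impression independently with probability $\delta$. As $d\to\infty$ we have $\E f(O)\to1$ and
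\[
 \E f(T)\to 1-\sum_{j\ge1}\delta(1-\delta)^{2j-1}=\frac1{2-\delta}.
\]
Hence every class that contains these functions has $c(\F)\le1/2$.\qee
\end{example}

\section{An Online Algorithm for Arbitrary Contracts}\label{sec:alg}
Fix the advertisers and their classes, and let $c_a=c(\F_a)$. For a sequence $y$ of configurations let
\[
 V(y)=R_\alpha(y)+\sum_{a\in A}c_a\cdot R_a(y).
\]
For distributions $\lambda_1,\dots,\lambda_m$ on the menus, $R(\lambda_1,\dots,\lambda_m)$ denotes the expected revenue of independent draws from them.

A \emph{state} $(h,\lambda)$ consists of an input $h=(P_1,\dots,P_m)$ of $m$ pages and distributions $\lambda=(\lambda_1,\dots,\lambda_m)$ on its menus. A \emph{continuation} $Z$ of $h$ is a finite probability space together with
\begin{itemize}
 \item successively finer partitions $\G_{m+1},\dots,\G_d$, for some $d\ge m$;
 \item random pages $P_{m+1},\dots,P_d$ that extend $h$ to a valid input, where $P_t$ is constant on each cell of $\G_t$;
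 \item a random sequence $Y\in C_1\times\dots\times C_d$ of configurations for \emph{all} $d$ pages.
\end{itemize}
For $t>m$ let $\mu_t$ be the conditional distribution of $Y_t$ given $\G_t$, and put
\[
 \val_Z(\lambda)=\E\big[R(\lambda_1,\dots,\lambda_m,\mu_{m+1},\dots,\mu_d)-V(Y)\big].
\]
The state $(h,\lambda)$ is \emph{safe} if $\val_Z(\lambda)\ge0$ for every continuation $Z$ of $h$. Algorithm~\ref{alg:safe} keeps the state safe. It is an online decision rule, and we do not claim that it can be computed for every class.

\begin{algorithm}[t]
\caption{}\label{alg:safe}
\begin{enumerate}
 \item Start in the empty state.
 \item When page $P$ arrives in state $(h,\lambda)$
 \begin{enumerate}
  \item choose a distribution $\nu$ on the menu of $P$ such that $((h,P),(\lambda,\nu))$ is safe, and move to this state;
  \item show a configuration drawn from $\nu$ with fresh randomness.
 \end{enumerate}
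\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For arbitrary classes $\F_a$, Algorithm~\ref{alg:safe} is a well-defined lottery algorithm $\A$. On every input and for every sequence $y$ of configurations, in particular for $y=OPT$,
\[
 R(\A)\ \ge\ R_\alpha(y)+\sum_{a\in A}c(\F_a)\cdot R_a(y).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:alg}}
We show that the algorithm starts in a safe state and can always move to another one.

\begin{lemma}\label{lem:start}
The empty state is safe.
\end{lemma}
\begin{proof}
Take a continuation of the empty input. For each $a$ it defines a scenario for $\F_a$, with the same partitions and with $S_t=S_{t,a}$, $f=f_a$ and $O_t=Y_t(a)$. If $y_t$ is drawn from $\mu_t$, then $y_t(a)$ has distribution $q_t$. Independent draws from $\mu_1,\dots,\mu_d$ therefore give $a$ the resampled set, and by~\eqref{eq:res} they earn at least $c_a\,\E R_a(Y)$ from $a$ in expectation. From the exchange they earn $\sum_t\E\big[\E[w(Y_t)\mid\G_t]\big]=\E R_\alpha(Y)$. The sum of these terms is $\E V(Y)$.
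\end{proof}

\begin{lemma}\label{lem:step}
If $(h,\lambda)$ is safe and page $P$ arrives, then there is a distribution $\nu$ on the menu of $P$ such that $((h,P),(\lambda,\nu))$ is safe.
\end{lemma}
\begin{proof}
Let $h$ have $m$ pages and let $\Delta$ be the simplex of distributions on the menu of $P$. Suppose that for each $\nu\in\Delta$ some continuation $Z$ of $(h,P)$ has $\val_Z(\lambda,\nu)<0$. For fixed $Z$ this value is affine in $\nu$, so it is negative on an open subset of $\Delta$. By compactness, the subsets of finitely many continuations $Z_1,\dots,Z_r$ cover $\Delta$. We may assume that they have the same length, by appending pages with no impressions and no revenue. The weights
\[
 \theta_j(\nu)=\frac{\max\{0,-\val_{Z_j}(\lambda,\nu)\}}{\sum_{i=1}^r\max\{0,-\val_{Z_i}(\lambda,\nu)\}}
\]
are well defined and continuous on $\Delta$. Let $\eta_j\in\Delta$ be the distribution of $Y_{m+1}$ in $Z_j$. By Brouwer's theorem there is a $\nu\in\Delta$ with $\nu=\sum_j\theta_j(\nu)\,\eta_j$.

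Define a continuation $Z$ of $h$ as follows. Its first page is $P$. An index $j$ is drawn with probability $\theta_j(\nu)$, and the later pages and $Y$ are drawn from $Z_j$. The partition $\G_{m+1}$ is trivial. For $t>m+1$, the partition $\G_t$ reveals $j$ and the cell of the corresponding partition of $Z_j$. Then $\mu_{m+1}=\nu$, and the later distributions $\mu_t$ are those of $Z_j$. Hence
\[
 \val_Z(\lambda)=\sum_j\theta_j(\nu)\val_{Z_j}(\lambda,\nu)<0,
\]
which contradicts the safety of $(h,\lambda)$.
\end{proof}

By the two lemmas, Step 2a is always possible and the final state $(h,\lambda)$ is safe. The continuation with no further pages and with constant $Y=y$ gives $R(\A)=R(\lambda)\ge V(y)$. This proves Theorem~\ref{thm:alg}.

\section{A Matching Bound for Randomized Algorithms}\label{sec:hard}
We now show that none of the coefficients in Theorem~\ref{thm:alg} can be raised, even by an algorithm that gives up all the others and uses arbitrary correlations.

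\begin{theorem}\label{thm:hard}
Let $\F$ be any class and let $c>c(\F)$. No randomized algorithm is $c$-competitive on the whole-page inputs in which all advertisers have class $\F$ and the exchange pays nothing.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:hard}}
For $c>1$ there is nothing to prove, apart from the trivial class of zero functions, which we exclude. So fix a scenario with $\E f(T)<c\,\E f(O)$, and let $M$ be the largest value that any of its valuations takes. Let $\G_{d+1}$ be the partition of $\Omega$ into single outcomes.

For an integer $K$ consider the complete $K$-ary tree whose nodes on level $t=1,\dots,d+1$ are the strings in $\Z_K^{t-1}$. A \emph{labeling} $\xi$ assigns to each node $v$ on level $t$ a cell $\xi(v)$ of $\G_t$ that is contained in the label of its parent. In a \emph{random labeling}, the root gets each cell of $\G_1$ with the probability of that cell. Then, level by level, each child of a node $v$ independently gets the cell $B$ with probability $\Pr[B\mid\xi(v)]$. The label of a leaf is thus an outcome of the scenario.

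For a leaf $\ell^*$ let $v_1,\dots,v_{d+1}=\ell^*$ be the path from the root. We say that a leaf \emph{branches off at} $v_t$ if it lies below $v_t$ but not in the subtree of $v_{t+1}$.

\begin{lemma}\label{lem:tree}
Fix a leaf $\ell^*$ and leaves $\ell_1,\dots,\ell_d$ such that $\ell_t$ branches off at $v_t$. For a random labeling, the outcome $\omega=\xi(\ell^*)$ and the set $\bigcup_tO_t(\xi(\ell_t))$ have the same joint distribution as the outcome and the resampled set of the scenario.
\end{lemma}
\begin{proof}
The conditional probabilities along the path multiply to $\Pr[\omega]$, and $\omega$ determines all labels on the path. Given these labels, the subtrees that hang off the path are labeled independently. The leaves $\ell_1,\dots,\ell_d$ lie in different such subtrees, and $\xi(\ell_t)$ has distribution $\Pr[\,\cdot\mid\xi(v_t)]$. So given $\omega$, the sets $O_t(\xi(\ell_t))$ are independent with distributions $q_t$.
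\end{proof}

\emph{The input.} Let $\epsilon>0$ and $K\ge dM/\epsilon$. There are finitely many labelings. Choose a list of $N$ labelings whose empirical distribution is within total variation distance $\epsilon/M$ of a random labeling, and create one advertiser for each entry. The only random part of the input is a uniformly chosen leaf $\ell^*$.

The advertiser with labeling $\xi$ has the sets $S_t$ and the valuation $f$ of the outcome $\xi(\ell^*)$. The menu of page $t$ has one configuration for each leaf $\ell$ below $v_t$. It gives this advertiser the set $O_t(\xi(\ell))$. This is a subset of the advertiser's $S_t$, because $\xi(\ell)$ and $\xi(\ell^*)$ both lie in the cell $\xi(v_t)$. That cell also determines the restriction of $f$ that is revealed on page $t$. Hence the first $t$ pages depend on $\ell^*$ only through $v_t$.

\emph{The optimum.} The leaf $\ell^*$ is on every menu. Choosing it on all pages earns at least $N(\E f(O)-\epsilon)$.

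\emph{The algorithm.} Let $\ell_t$ be the leaf chosen on page $t$. Given $v_t$ and the coins of the algorithm, $v_{t+1}$ is a uniformly random child of $v_t$. So with probability at least $1-d/K$, every $\ell_t$ branches off at $v_t$. In each such run, Lemma~\ref{lem:tree} shows that the revenue is at most $N(\E f(T)+\epsilon)$. In the other runs it is at most $NM$. The expected revenue is therefore at most $N(\E f(T)+2\epsilon)$, and the same bound holds for some fixed $\ell^*$. For small $\epsilon$ this is less than $c\cdot R(OPT)$. This proves Theorem~\ref{thm:hard}.

\subsection{One Advertiser and an Ad Exchange}
The input above has many advertisers and no exchange. For lottery algorithms the same constant already appears in the smallest market with an exchange.

\begin{proposition}\label{prop:one}
$c(\F)$ is the largest $c\in[0,1]$ for which some lottery algorithm, with a single advertiser $a$ of class $\F$, satisfies $R(\A)\ge R_\alpha(y)+c\cdot R_a(y)$ for all inputs and all sequences $y$.
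\end{proposition}
\begin{proof}
Theorem~\ref{thm:alg} gives one direction. For the other, take such an algorithm and a scenario. Let $M$ be as above, let $q_{\min}$ be the smallest positive probability in any $q_t$, and fix $W>M/q_{\min}$ and $\epsilon>0$. We draw an outcome and present its pages. The menu $C_t$ is the support of $q_t$, and the exchange revenues $w_t\in[0,W]^{C_t}$ are chosen as follows.

Triangulate this cube into simplices of diameter at most $\epsilon$. For a vertex $w$ let $\lambda(w)$ be the distribution that the algorithm would choose for $w_t=w$, given the earlier pages. Extend $\lambda$ affinely to each simplex. Let $\bar w_t$ be a Brouwer fixed point of the map that sends $w$ to $w+q_t-\lambda(w)$, clipped to the cube.

We claim that $\lambda(\bar w_t)=q_t$. Otherwise $\lambda(\bar w_t)$ is below $q_t$ at some $y$ and above it at some $y'$, so $\bar w_t(y)=W$ and $\bar w_t(y')=0$. All vertices of the smallest simplex containing $\bar w_t$ share these two coordinates, and for one of them the algorithm gives $y'$ probability at least $q_{\min}$. End the input with that vertex, and average the guarantee over sequences that follow the algorithm's earlier distributions and then choose $y$. They earn at least $q_{\min}W>M$ more from the exchange than the algorithm does. This is a contradiction, since the advertiser pays at most $M$.

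Now let $w_t$ be a random vertex of that simplex with mean $\bar w_t$, drawn with fresh randomness. Given the outcome and all earlier draws, the algorithm's choice on page $t$ has distribution $q_t$. So the advertiser receives the resampled set $T$. Both $\E w_t(T_t)$ and $\E w_t(O_t)$ are within $\epsilon$ of $\E\langle\bar w_t,q_t\rangle$, because $\bar w_t$ is determined by the cell of $\G_t$ and by randomness that is independent of the outcome. The guarantee against $O$ thus gives $\E f(T)\ge c\,\E f(O)-2d\epsilon$. Letting $\epsilon\to0$ yields $c\le c(\F)$.
\end{proof}

\section{The 1-Slot Setting}\label{sec:oneslot}
In the 1-slot setting impressions arrive one at a time. Each can be given to any one advertiser or to the exchange, so there are no layout constraints. We show that for submodular valuations the role of the menus can be taken over by sums. We say that an advertiser \emph{holds several contracts} from $\F$ if it pays $f_1(T)+\dots+f_N(T)$ for the set $T$, where each $f_j\in\F$ is revealed online.

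A function on $\N^E$ has \emph{diminishing returns} if its increment from $x$ to $x+e_i$ is nonincreasing in $x$, for each unit vector $e_i$. A class $\F$ of monotone submodular functions \emph{admits copies} if each $f\in\F$, with ground set $E$, can be given an extension $\hat f:\N^E\to\mathbb{R}_{\ge0}$ such that
\begin{enumerate}
 \item[(i)] $\hat f$ is nondecreasing and has diminishing returns;
 \item[(ii)] the extension of a restriction of $f$ is the restriction of $\hat f$;
 \item[(iii)] for every partial map $\phi$ from a finite set $E'$ to $E$, the function $T\mapsto\hat f\big((|T\cap\phi^{-1}(i)|)_{i\in E}\big)$ on $E'$ belongs to $\F$.
\end{enumerate}
In (iii) we call $j$ a \emph{copy} of $\phi(j)$, and \emph{worthless} if $\phi(j)$ is undefined. For coverage functions, for sums of matroid rank functions and for all monotone submodular functions, we can let $\hat f(x)$ be the value of the support of $x$. For the contracts of~\cite{DH}, a copy is one more impression of the same weight.

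\begin{theorem}\label{thm:oneslot}
Let $\F$ be a class of monotone submodular functions that admits copies. In the 1-slot setting in which advertisers may hold several contracts from $\F$, the optimal competitive ratio of randomized algorithms is $c(\F)$, with or without an exchange. If $\F$ is closed under sums, the same is true with one contract per advertiser. In both cases a lottery algorithm attains this ratio.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:oneslot}}
For the algorithm, regard each contract as an advertiser of the whole-page problem. Giving an impression to $a$ is the configuration that gives it to all contracts of $a$, so Theorem~\ref{thm:alg} applies. It remains to rule out each $c\in(c(\F),1]$ with several contracts and no exchange. If $\F$ is closed under sums, we can then merge the contracts of each advertiser into one.

Fix a scenario with $\E f(T)<c\,\E f(O)$, and let $M$ be as before. We may assume that $|S_t|\le1$. To see this, replace page $t$ by several pages with the same partition $\G_t$, which show the elements of $S_t$ one at a time. Then $T_t$ is replaced by a set $T'_t$ that contains each $i\in S_t$ independently with probability $q_t(\{i\})$. For a fixed outcome and a fixed set $U$ of other impressions, submodularity gives
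\[
 \E f(U\cup T'_t)\le f(U)+\sum_{i\in S_t}q_t(\{i\})\big(f(U\cup\{i\})-f(U)\big)=\E f(U\cup T_t).
\]
So $\E f(T)$ does not increase. From now on $q_t$ denotes the number $\Pr[O_t\ne\emptyset\mid\G_t]$.

For $x\in\N^d$ define
\[
 G(x)=\E\,\hat f\big(\Bin(x_1,q_1),\dots,\Bin(x_d,q_d)\big),
\]
where the binomial variables are independent given the outcome, and coordinates with $S_t=\emptyset$ are ignored. The increment of $G$ in direction $t$ is the expectation of $q_t$ times the increment of $\hat f$, at a random point that grows stochastically with $x$. Hence $G$ is nondecreasing and has diminishing returns. Moreover $G(\one)=\E f(T)$ for $\one=(1,\dots,1)$.

Our input will have $L$ rounds, and each contract will be active in $d$ of them. The first lemma chooses these rounds so that an uneven delivery does not pay.

\begin{lemma}\label{lem:scales}
For each $\epsilon>0$ there are an integer $L$ and a random sequence $s_1<\dots<s_d$ in $\{1,\dots,L\}$ with the following property. If $x\in\N^L$ is random, independent of $s$, and $\E x_r\le1$ for every $r$, then
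\[
 \E\,G(x_{s_1},\dots,x_{s_d})\le G(\one)+\epsilon.
\]
\end{lemma}
\begin{proof}
We first remove the linear part of $G$. Let $\sigma_t=\lim_{k\to\infty}\big(G((k+1)e_t)-G(ke_t)\big)$. For all $u\in\N^d$ we have $G(u+ke_t)\ge G(ke_t)\ge k\sigma_t$, and the left side is concave in $k$. So every increment of $G$ in direction $t$ is at least $\sigma_t$. Thus $H(u)=G(u)-\sum_t\sigma_tu_t$ is nondecreasing and has diminishing returns. Choose an integer $B$ such that, for each $t$, the increments of $H$ in direction $t$ are at most $\epsilon/(2d)$ once $u_t\ge B$. With $x'_r=\min\{x_r,B\}$ and $\E x_{s_t}\le1$ we get
\begin{equation}\label{eq:trunc}
 \E\,G(x_{s_1},\dots,x_{s_d})\le\sum_t\sigma_t+\frac\epsilon2+\E\,H(x'_{s_1},\dots,x'_{s_d}).
\end{equation}

Extend $H$ to real vectors by $H(u)=\E H(\lfloor u+U\rfloor)$, with $U$ uniform in $[0,1)^d$. The extension is concave in each coordinate and Lipschitz in the $\ell_1$-norm, say with constant $D$. The function $\psi(\tau)=H(\tau\one)$ is nondecreasing and concave. Indeed, for nonintegral $\tau$ its derivative is a sum over $t$ of the expected increment of $H$ in direction $t$, taken at the point with coordinate $\lfloor\tau\rfloor$ in position $t$ and $\lfloor\tau+U_j\rfloor$ in each other position $j$. Each of these terms is nonincreasing in $\tau$.

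Let $L=d^J$ for a large integer $J$. Choose $j$ uniformly from $\{0,\dots,J-1\}$, divide $\{1,\dots,L\}$ into $d^j$ equal intervals, and choose one of them, $I$, uniformly. Divide $I$ into $d$ equal intervals $I_1,\dots,I_d$ from left to right, and choose $s_t\in I_t$ uniformly and independently. Write $x'(I)$ for the average of $x'$ over $I$. Given $x$ and $I$, Jensen's inequality in each coordinate shows that the expectation of $H(x'_{s_1},\dots,x'_{s_d})$ is at most
\[
 H\big(x'(I_1),\dots,x'(I_d)\big)\le\psi(x'(I))+D\sum_t|x'(I_t)-x'(I)|.
\]
For fixed $x$, the averages of $x'$ over the nested intervals that contain a uniformly random round form a martingale with $J$ steps and values in $[0,B]$. Its expected squared increments sum to at most $B^2$. Since $j$ is uniform, the Cauchy--Schwarz inequality gives $\E\sum_t|x'(I_t)-x'(I)|\le dB/\sqrt J$. Also $\E x'(I)\le1$, so $\E\psi(x'(I))\le\psi(1)=H(\one)$. If $DdB/\sqrt J\le\epsilon/2$, the claim follows from~\eqref{eq:trunc}.
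\end{proof}

An advertiser may now receive several leaves in one round. The second lemma extends Lemma~\ref{lem:tree} to this case.

\begin{lemma}\label{lem:multi}
Fix a leaf $\ell^*$, and for each $t$ a multiset of $x_t$ leaves that branch off at $v_t$. For a random labeling $\xi$, let $f$ be the valuation of $\omega=\xi(\ell^*)$, and let $Y_t$ be the number of leaves $\ell$ in the $t$-th multiset with $O_t(\xi(\ell))\ne\emptyset$. Then $\E\hat f(Y_1,\dots,Y_d)\le G(x)$.
\end{lemma}
\begin{proof}
Write $Y\preceq Y'$ if $\E\varphi(Y)\le\E\varphi(Y')$ for all concave $\varphi$. This relation is preserved by sums of independent variables. Fix $t$. For a node $v$ let $p_v=\Pr[O_t\ne\emptyset\mid\xi(v)]$. Let $k_v$ be the number of leaves of the $t$-th multiset in the subtree of $v$, and let $Y_v$ be their contribution to $Y_t$. We show by induction from the leaves that $Y_v\preceq\Bin(k_v,p_v)$ given $\xi(v)$.

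At a leaf, $p_v\in\{0,1\}$ and the two sides are equal. Now let $u$ be a child of $v$. Given $\xi(v)$, the mean of $p_u$ is $p_v$. For concave $\varphi$ the function $p\mapsto\E\varphi(\Bin(k,p))$ is concave, since its second derivative is $k(k-1)$ times an average of second differences of $\varphi$. So the induction hypothesis and Jensen's inequality give $Y_u\preceq\Bin(k_u,p_v)$ given $\xi(v)$. The subtrees of the children are independent given $\xi(v)$, and summing over them completes the induction.

Given $\omega$, the subtrees that hang off the path at $v_t$ have the same distribution as given $\xi(v_t)$ alone, and they are independent for different $t$. Hence, given $\omega$, the $Y_t$ are independent and $Y_t\preceq\Bin(x_t,q_t)$. As $\hat f$ is concave in each coordinate, we can replace them by the binomial variables one at a time.
\end{proof}

\emph{The input.} Let $\epsilon>0$, take $L$ and $s$ from Lemma~\ref{lem:scales}, and let $K\ge LM/\epsilon$. There is one advertiser for each $a\in\Z_K^L$. In round $r=1,\dots,L$ the impressions $(r,i)$ with $i\in\Z_K^L$ arrive in a fixed order. The only random part of the input is a uniform $z\in\Z_K^L$.

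For each pair $(s,\xi)$ of a sequence and a labeling we define a contract of advertiser $a$. Let $b=a+z$ and $\ell^*=(b_{s_1},\dots,b_{s_d})$, and let $f$ be the valuation of the outcome $\xi(\ell^*)$. To the impression $(s_t,i)$ we attach the leaf
\[
 \ell=(b_{s_1},\dots,b_{s_{t-1}},i_{s_t},\dots,i_{s_d}),
\]
which lies below $v_t$. This impression is a copy of the element of $S_t$ if $O_t(\xi(\ell))\ne\emptyset$. All other impressions are worthless. By (iii) this defines a function in $\F$. By (ii), its restriction to the first $r$ rounds depends on $z$ only through $z_1,\dots,z_{r-1}$.

All advertisers hold the contracts given by the same list of $N$ pairs $(s,\xi)$. The list approximates the distribution in which $s$ is as in Lemma~\ref{lem:scales} and $\xi$ is an independent random labeling. There are finitely many pairs and finitely many sets of impressions. So we can choose the list such that, for all $a$ and $z$ and every set of impressions, the average payment per contract is within $\epsilon$ of its expectation over $(s,\xi)$.

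\emph{The optimum.} In each round $r$ give the impression $(r,a+z)$ to advertiser $a$. This is a valid assignment. In every contract the attached leaves are all equal to $\ell^*$, so the revenue is at least $NK^L(\E f(O)-\epsilon)$.

\emph{The algorithm.} Call an impression $(r,i)$ \emph{lucky} if the algorithm gives it to an advertiser $a$ with $i_r=a_r+z_r$. The decisions in round $r$ are independent of $z_r$, so each impression is lucky with probability at most $1/K$. By (i), an impression adds at most $M$ to a contract. Deleting the lucky impressions therefore lowers the expected revenue by at most $NK^L\cdot LM/K\le NK^L\epsilon$.

Now fix $z$ and a run of the algorithm. Let $x_{a,r}$ be the number of remaining impressions that $a$ received in round $r$. In a contract $(s,\xi)$ of $a$, the leaves attached to those of round $s_t$ branch off at $v_t$, and they do not depend on $\xi$. By Lemma~\ref{lem:multi}, $a$ pays at most $N\big(\E_s\,G(x_{a,s_1},\dots,x_{a,s_d})+\epsilon\big)$ for its remaining impressions. Each round has as many impressions as there are advertisers, so $\E x_{a,r}\le1$ for a uniformly random $a$. By Lemma~\ref{lem:scales} these payments sum to at most $NK^L(G(\one)+2\epsilon)$.

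Altogether the expected revenue is at most $NK^L(\E f(T)+3\epsilon)$, and the same bound holds for some fixed $z$. For small $\epsilon$ this is less than $c\cdot R(OPT)$. This proves Theorem~\ref{thm:oneslot}.

\section{Computing the Coefficients}\label{sec:explicit}
By the previous sections, an optimal ratio can be found by a calculation about one advertiser. We give two applications. A monotone submodular function has \emph{curvature at most} $\kappa\in[0,1]$ if $f(U\cup\{i\})-f(U)\ge(1-\kappa)f(\{i\})$ whenever $i\notin U$.

\begin{proposition}\label{prop:curv}
For monotone submodular valuations with a known curvature bound $\kappa$, the optimal competitive ratio of randomized algorithms is $1-\kappa/2$, both in the 1-slot setting and in the whole-page setting.
\end{proposition}
\begin{proof}
Write $f=f'+f''$ with the additive function $f''(U)=(1-\kappa)\sum_{i\in U}f(\{i\})$. Then $f'$ is monotone submodular, $f''\ge(1-\kappa)f$, and the decomposition commutes with restriction. The class is closed under sums. It admits copies, by counting repeated elements once in $f'$ and with multiplicity in $f''$. So it suffices to find its resampling constant.

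The locally greedy algorithm is a $1/2$-approximation for a monotone submodular function under a partition matroid, for any order of the parts~\cite{FNW}. It is thus $1/2$-competitive on whole pages. By Theorem~\ref{thm:hard}, monotone submodular functions satisfy~\eqref{eq:res} with $c=1/2$. Hence in every scenario
\[
 \E f(T)\ge\tfrac12\E f'(O)+\E f''(O)=\tfrac12\E f(O)+\tfrac12\E f''(O)\ge(1-\tfrac\kappa2)\,\E f(O).
\]
Conversely, use the scenario of Example~\ref{ex:half} with $f(T)=\kappa\min\{1,|T|\}+(1-\kappa)|T|$. Since $\E|T|=\E|O|$, the ratio tends to $\kappa/2+1-\kappa$.
\end{proof}

For comparison, the classical guarantee of the greedy algorithm is $1/(1+\kappa)$~\cite{CC}. For welfare functions that depend only on counts, the value $1-\kappa/2$ appears in work on the design of greedy rules~\cite{KCGM}.

The second application generalizes the free disposal model. Fix \emph{discounts} $\rho_1\ge\dots\ge\rho_n>0$. In the class $\F_\rho$, impressions have nonnegative weights, and the advertiser pays $\rho_j$ times the weight of its $j$-th heaviest impression, summed over $j\le n$. Put
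\[
 g(j)=\rho_1+\dots+\rho_{\min\{j,n\}},\qquad \Gamma(x)=\E\,g(\Poi(x)).
\]
The derivative $\Gamma'(x)=\E\big[g(\Poi(x)+1)-g(\Poi(x))\big]$ is bounded, nonnegative and nonincreasing. A \emph{schedule} is a nondecreasing function $k:[0,\infty)\to\{1,\dots,n\}$. It defines a random variable $X_k$ by $\Pr[X_k>x]=Q_k(x)=\exp(-\int_0^x du/k(u))$. Let
\[
 c_\rho=\inf_{\text{schedules }k}\ \frac{\E\,\Gamma(X_k)}{\E\,g(k(X_k))}.
\]
Algorithm~\ref{alg:explicit} solves one concave program per page. For each advertiser $a$ it uses the function $p_a$ that Lemma~\ref{lem:price} below provides for the discounts of $a$.

\begin{algorithm}[t]
\caption{}\label{alg:explicit}
\begin{enumerate}
 \item Set $x_a(\theta)=0$ for all $a\in A$ and all weight levels $\theta\ge0$.
 \item When a page arrives, let $q_a^\nu(\theta)$ be the probability that a configuration drawn from $\nu$ gives $a$ an impression of weight above $\theta$.
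 \begin{enumerate}
  \item Compute a distribution $\nu$ on the menu that maximizes
  \[
   \E_{y\sim\nu}\,w(y)+\sum_{a\in A}\int_0^\infty\!\int_0^{x_a(\theta)+q_a^\nu(\theta)}p_a(u)\,du\,d\theta .
  \]
  \item Show a configuration drawn from $\nu$, and add $q_a^\nu$ to $x_a$ for each $a$.
 \end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:rank}
$c(\F_\rho)=c_\rho$. If every advertiser has a class of this form, with its own discounts, then Algorithm~\ref{alg:explicit} achieves the guarantee of Theorem~\ref{thm:alg}.
\end{theorem}

\begin{example}
The contracts of~\cite{DH} have $\rho_1=\dots=\rho_n=1$. Then $\E g(k(X_k))=\int Q_k$ and $\E\Gamma(X_k)=\int\Gamma'Q_k$, so the ratio is the average of $\Gamma'$ under the density proportional to $Q_k$. Since $Q_k(x)e^{x/n}$ and $\Gamma'(x)$ are both nonincreasing, this average is smallest for $k\equiv n$. For that schedule $\Pr[\Poi(X_k)\ge j]=(\frac n{n+1})^j$, and thus
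\[
 c_\rho=\frac1n\sum_{j=1}^n\Big(\frac n{n+1}\Big)^j=1-\Big(\frac n{n+1}\Big)^n .
\]
So on whole pages randomization does not improve the coefficients of~\cite{DH} at any capacity.\qee
\end{example}

\begin{example}
Let $\rho=(1,\frac12)$. Then $\Gamma'(x)=e^{-x}(1+x/2)$, and a schedule switches from $1$ to $2$ at some $\tau\in[0,\infty]$. Integration gives
\[
 c_\rho=\inf_{\tau\ge0}\ \frac{\frac58+e^{-2\tau}\big(\frac{19}{72}+\frac\tau{12}\big)}{1+\frac12e^{-\tau}}\approx0.564 .
\]
In particular $c_\rho\ge0.55$, since $\frac58+\frac{19}{72}u^2-0.55(1+\frac u2)$ has no real root.

Deterministic algorithms cannot beat $8/15<0.55$. Take three pairs of advertisers, use only weights $0$ and $1$, and offer one impression to each pair. Set aside a member of each pair that did not get it. Offer one impression to the three others, and let $a_1$ be its recipient (or any of them if none receives it). Offer one more to the remaining two, define $a_2$ in the same way, and call the last one $a_3$. Finally offer two private impressions to each of $a_1$ and $a_2$. The algorithm earns at most $\frac32+\frac32+1=4$, and the optimum earns $3+3\cdot\frac32=\frac{15}2$.\qee
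\end{example}

\subsection{Proof of Theorem~\ref{thm:rank}}
We first show $c(\F_\rho)\le c_\rho$. Given a schedule $k$ and a small $\delta>0$, consider a scenario with phases $j=0,1,\dots,\lceil\delta^{-2}\rceil$. Phase $j$ has $k(j\delta)$ pages, each with one impression of weight $1$. After the phase the process stops with probability $\delta/k(j\delta)$. In that case $O$ is the set of impressions of this phase, and the later pages are empty. If the process never stops, then $O=\emptyset$. The partitions reveal only the coin tosses of finished phases. So $T$ contains each impression of phase $j$ independently with probability $\delta/k(j\delta)$, and these probabilities sum to $\delta$ in each phase. As $\delta\to0$, the number of phases times $\delta$ converges in distribution to $X_k$. Consequently $|O|$ converges to $k(X_k)$ and $|T|$ converges to $\Poi(X_k)$. Since $g$ is bounded, the claim follows.

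For the other direction we construct a price function.

\begin{lemma}\label{lem:price}
There is a continuous nonincreasing $p:[0,\infty)\to[0,\infty)$ such that for all $x\ge0$ and all integers $j\ge0$,
\[
 \Gamma(x)-\int_0^xp(u)\,du\ \ge\ c_\rho\,g(j)-j\,p(x).
\]
\end{lemma}
\begin{proof}
Let $\pi(u)=\max_{1\le j\le n}(c_\rho g(j)-u)/j$. The function $\pi$ is decreasing, and $u+\pi(u)$ is Lipschitz with constant $1-1/n$. By Banach's fixed point theorem there is a bounded continuous function $W$ on $[0,\infty)$ with
\[
 W(x)=\int_x^\infty e^{x-u}\big(W(u)+\pi(W(u))-\Gamma'(u)\big)\,du .
\]
Put $p(x)=\pi(W(x))$. Differentiating gives $W'=\Gamma'-p$.

Suppose that $W'(x_0)<0$. As long as $W$ decreases, $p$ increases and $\Gamma'$ does not. So $W'\le W'(x_0)$ on all of $[x_0,\infty)$, which contradicts boundedness. Hence $W$ is nondecreasing and $p$ is nonincreasing. If $p(x_0)<0$, then $W'\ge-p(x_0)>0$ on $[x_0,\infty)$, which is again impossible. So $p\ge0$.

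Let $k(x)$ be the largest maximizer in the definition of $\pi(W(x))$. The slopes $-1/j$ increase with $j$ and $W$ is nondecreasing, so $k$ is a schedule. Except at its finitely many jumps we have $(Q_kW)'=Q_k\cdot(\Gamma'-c_\rho\,g(k)/k)$. Integrating over $[0,\infty)$ gives
\[
 -W(0)=\E\Gamma(X_k)-c_\rho\,\E g(k(X_k))\ge0 .
\]
The left side of the lemma equals $W(x)-W(0)$. It is nonnegative, which settles $j=0$. It is also at least $W(x)$, and $W(x)\ge c_\rho g(j)-jp(x)$ for $1\le j\le n$ by the definition of $\pi$. The case $j>n$ follows from $g(j)=g(n)$ and $p\ge0$.
\end{proof}

Fix the weights, distributions $q_1,\dots,q_d$ from which $T_1,\dots,T_d$ are drawn independently, and sets $O_1,\dots,O_d$. For a level $\theta\ge0$ let $q_t(\theta)$ be the probability that $T_t$ contains a weight above $\theta$. Let $o_t(\theta)\in\{0,1\}$ indicate whether $O_t$ does, and put $x_t(\theta)=\sum_{r\le t}q_r(\theta)$.

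The value of a set is the integral over $\theta$ of $g$ applied to its number of weights above $\theta$. For $T$ this number is a sum of independent Bernoulli variables. Replacing each by a Poisson variable of the same mean can only lower the expectation of the concave function $g$. Hence $\E f(T)\ge\int_0^\infty\Gamma(x_d(\theta))\,d\theta$. Apply Lemma~\ref{lem:price} with $x=x_d(\theta)$ and $j=\sum_to_t(\theta)$. As $p$ is nonincreasing, we have $\int_0^xp\ge\sum_tq_t(\theta)\,p(x_t(\theta))$ and $jp(x)\le\sum_to_t(\theta)\,p(x_t(\theta))$. Therefore
\begin{equation}\label{eq:cert}
 \E f(T)-c_\rho f(O)\ \ge\ \sum_t\int_0^\infty p(x_t(\theta))\,\big(q_t(\theta)-o_t(\theta)\big)\,d\theta .
\end{equation}

In a scenario, \eqref{eq:cert} holds for each outcome. There $x_t(\theta)$ is constant on the cells of $\G_t$, and $q_t(\theta)=\E[o_t(\theta)\mid\G_t]$. So the right side has expectation $0$, and $c(\F_\rho)\ge c_\rho$.

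Finally, consider Algorithm~\ref{alg:explicit} and any sequence $y$. Add up~\eqref{eq:cert} over all advertisers, with $O_t=y_t(a)$, and add to both sides the expected exchange revenue of the algorithm minus $R_\alpha(y)$. The left side becomes $R(\A)-V(y)$. On the right side, the terms of page $t$ sum to minus the derivative of the objective of Step 2a at its maximizer, in the direction of the point mass on $y_t$. This is nonnegative, so $R(\A)\ge V(y)$. This proves Theorem~\ref{thm:rank}.

\medskip
Our algorithms see the exchange revenues before they choose a configuration. In the 1-slot setting of~\cite{DH} this knowledge can be replaced by a reserve price, provided that the reserve does not affect the price of a sale. Whether the coefficients $c(\F)$ can always be attained in this way remains open.

\begin{thebibliography}{99}\small
\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi, Y.~Ye. Correlation robust stochastic optimization. SODA 2010.
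\bibitem{BDK} S.~Banerjee, R.~N.~Deo-Campo Vuong, R.~Kleinberg. Majorization minimax optimality: A new analysis paradigm for online resource allocation. arXiv:2612.04735, 2026.
\bibitem{BFF} S.~Barman, O.~Fawzi, P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. STACS 2021.
\bibitem{CC} M.~Conforti, G.~Cornu\'ejols. Submodular set functions, matroids and the greedy algorithm. Discrete Applied Mathematics 7, 1984.
\bibitem{PG} V.~H.~de la Pe\~na, E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{DHKMY} N.~R.~Devanur, Z.~Huang, N.~Korula, V.~S.~Mirrokni, Q.~Yan. Whole-page optimization and submodular welfare maximization with online bidders. EC 2013.
\bibitem{DJ} N.~R.~Devanur, K.~Jain. Online matching with concave returns. STOC 2012.
\bibitem{D} A.~Drucker. High-confidence predictions under adversarial uncertainty. ACM Transactions on Computation Theory 5, 2013.
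\bibitem{DH} W.~Dvo\v{r}\'ak, M.~Henzinger. Online ad assignment with an ad exchange. WAOA 2014. Full version on arXiv, 2016.
\bibitem{FHTZ} M.~Fahrbach, Z.~Huang, R.~Tao, M.~Zadimoghaddam. Edge-weighted online bipartite matching. FOCS 2020.
\bibitem{FH} A.~Farhadi, M.~Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.
\bibitem{FKMMP} J.~Feldman, N.~Korula, V.~S.~Mirrokni, S.~Muthukrishnan, M.~P\'al. Online ad assignment with free disposal. WINE 2009.
\bibitem{FNSZ} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, R.~Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC 2020.
\bibitem{FNW} M.~L.~Fisher, G.~L.~Nemhauser, L.~A.~Wolsey. An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study 8, 1978.
\bibitem{KP} B.~Kalyanasundaram, K.~Pruhs. An optimal deterministic algorithm for online $b$-matching. Theoretical Computer Science 233, 2000.
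\bibitem{KPV} M.~Kapralov, I.~Post, J.~Vondr\'ak. Online submodular welfare maximization: Greedy is optimal. SODA 2013.
\bibitem{KVV} R.~M.~Karp, U.~V.~Vazirani, V.~V.~Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.
\bibitem{KMPS} T.~Kesselheim, M.~Molinaro, K.~Patton, S.~Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
\bibitem{KCGM} R.~Konda, R.~Chandan, D.~Grimsman, J.~R.~Marden. Optimal utility design of greedy algorithms in resource allocation games. arXiv:2204.10364, 2022.
\bibitem{MSVV} A.~Mehta, A.~Saberi, U.~V.~Vazirani, V.~V.~Vazirani. AdWords and generalized online matching. Journal of the ACM 54, 2007.
\bibitem{P} K.~Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.
\bibitem{QV} M.~Qiao, G.~Valiant. A theory of selective prediction. COLT 2019.
\bibitem{RSS} A.~Rakhlin, O.~Shamir, K.~Sridharan. Relax and randomize: From value to algorithms. NIPS 2012.
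\bibitem{V} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. SIAM Journal on Computing 42, 2013.
\bibitem{VTS} V.~Vovk, A.~Takemura, G.~Shafer. Defensive forecasting. AISTATS 2005.
\end{thebibliography}

\end{document}
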